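# CorSlot: Collision-Free Multi-Player Bandits with Near-Centralized Regret using Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-player bandit problem, $m$ players share $K$ arms for $T$ rounds. We study the version in which the players never communicate and, with high probability, never pull the same arm. The best known regret is $O(mK^{11/2}\sqrt{T\log T})$, whereas a central controller attains $O(\sqrt{mKT})$. We show that this gap shrinks to logarithmic factors when arms are plentiful. Our strategy, CorSlot, adapts the coupling behind correlated stochastic quantization: players read a common order of the arms from opposite ends. Its regret is $O(m^3\sqrt{KT\log(KT)})$. An extension, AugCorSlot, has regret $O(\sqrt{mKT\log(KT)}\,\log^{3/2}m)$ once $K$ exceeds a fixed polynomial in $m$ and $\log T$. We also prove a lower bound of $\Omega(\sqrt{mKT\log T})$. This determines the minimax regret up to a constant for each fixed $m$, and up to $\log^{3/2}m$ in the many-arm regime.

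## I. Introduction

Multi-player bandits model devices that must learn which channels to use without interfering with one another [1], [2]. In each round, every player pulls an arm and observes only its own reward. The team should occupy the $m$ best arms, one player on each. A central controller that sees every observation can do this with regret $O(\sqrt{mKT})$ [3].

Many decentralized strategies collide on purpose and use the lost rewards as messages [4], [5]. A recent strategy of this kind attains $O(m^{3/2}\sqrt{KT}\log^2(KmT))$ even against adversarial rewards [6]. Such strategies depend on what a collision reveals, and they create the interference that the model is meant to prevent.

Bubeck and Budzinski [7] showed that two players with three arms and common randomness can have regret $O(\sqrt{T\log T})$ with no collisions at all. They also proved a matching lower bound for a full-information variant. Bubeck, Budzinski and Sellke [8] extended the upper bound to all $m$ and $K$, obtaining $O(mK^{11/2}\sqrt{T\log T})$. Liu and Sellke [9] characterized the gap-dependent guarantees up to factors polynomial in $K$ and $\log T$. These results leave the dependence on $K$ and $m$ undetermined. In particular, they leave open whether silent players can do as well as a controller that pools their observations.

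In this work, we answer this question positively, up to logarithmic factors, when the number of arms is large. Our starting point is the CorBin-FL mechanism of Salehi et al. [10] for private federated learning. There, two clients read one random threshold in opposite directions. Each output keeps its own distribution, and the two outputs are as negatively correlated as possible. A bandit player needs the same two properties: it must explore all the arms it considers plausible, and it must avoid the other players. We extend the coupling to many players whose sets of plausible arms differ.

Exploring all $K$ arms is itself too costly if every player does it. We therefore let most players search small random regions, and a few search large regions to correct the imbalance. Our contributions are as follows:

- We give a selection rule under which each player is uniform on its own list of arms and different players never coincide. (Algorithm 1 and Proposition 1)
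- We introduce CorSlot, whose regret has the optimal dependence on $K$ and $T$. (Algorithm 2 and Theorem 1)
- We introduce AugCorSlot, which attains the centralized rate up to logarithmic factors for large $K$. (Algorithm 3, Proposition 2 and Theorem 2)
- We prove that every collision-free strategy has regret $\Omega(\sqrt{mKT\log T})$. (Theorem 3)

Several ingredients have earlier sources. Random decision boundaries with layered padding come from [7], [8]. The rule in which one player takes the first plausible arm and the other takes the last is discussed in [7, Sec. 2.1], where it is shown to be insufficient alone. We also use successive elimination [11] and exponential perturbations [12]. The hierarchy of regions is in the spirit of sampling-based selection [13] and dyadic matching [14].

*Notation:* We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The $r$th largest entry of a vector $x$ is $x_{(r)}$. The symbols $O$ and $\Omega$ hide absolute constants. Throughout, $2\le m<K$ and

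$$\Lambda=\lceil 10\ln(KT)\rceil,\qquad \eta_n=2\sqrt{\Lambda/n}.$$

## II. Preliminaries

### A. Multi-Player Bandits without Communication

Arm $a\in[K]$ has an unknown mean $p_a\in[0,1]$. In round $t$, player $i$ pulls an arm $A_{i,t}$ and observes an independent Bernoulli variable with that arm's mean. Its choice may depend on its index, its own past observations, private coins, and common randomness. The regret is

$$R_T(p)=T\sum_{r=1}^m p_{(r)}-\mathbb E\sum_{t=1}^T\sum_{i=1}^m p_{A_{i,t}} .$$

A strategy is *collision-free* if, for every $p$, with probability at least $1-1/T$ no two players ever pull the same arm in the same round. Let $R^*$ be the infimum of $\sup_pR_T(p)$ over collision-free strategies. Changing the rewards or the feedback at collisions changes the regret of such a strategy by only $O(m)$.

### B. Confidence Intervals

After $k$ pulls of an arm, a player's confidence interval is the intersection of $[0,1]$ with the intervals $\hat p_j\pm\sqrt{\Lambda/(2j)}$, $j\le k$. Here $\hat p_j$ is the average of the first $j$ observations. The interval never grows, and its width is at most $\eta_{k+1}$. By Hoeffding's inequality, it ever misses the mean with probability at most $2Te^{-\Lambda}$.

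Intervals are restarted in each run or phase below. We write $\mathcal E$ for the event that all of them contain their means. A player whose instruction is undefined acts arbitrarily.

We also use the following bounds for a binomial or hypergeometric variable $X$ with mean $\mu$ [15]:

$$P(X\le\mu-x)\le e^{-x^2/(2\mu)},\qquad P(X\ge2\mu)\le e^{-\mu/3}.\tag{1}$$

### C. The CorBinQ Coupling

Suppose two clients must output bits with private means $q_1$ and $q_2$. Given a common uniform variable $Z\in[0,1]$, they output $\mathbb 1\{Z<q_1\}$ and $\mathbb 1\{1-Z<q_2\}$. Both bits equal one with probability $(q_1+q_2-1)_+$, the least value that the means allow. The CorBinQ quantizer of [10] implements this coupling with finitely many shared bits.

## III. Correlated Slot Selection

We replace the two clients by $m+1$ *slots*, grouped in pairs, and the threshold by a common order of the arms. Slot $s$ has *depth* $\lceil s/2\rceil$. Each player holds one private list of arms for each depth, and can evaluate any slot from its own lists.

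> **Algorithm 1: Slot$(s)$**
>
> **Inputs:** slot $s\in[m+1]$, lists $S_1,S_2,\dots$, an order of the arms.
> 1. Set $d\gets\lceil s/2\rceil$.
> 2. If $s$ is odd, return the $d$th element of $S_d$ from the left.
> 3. If $s$ is even, return the $d$th element of $S_d$ from the right.

We need two properties.

- **C1. Marginals:** Under a uniformly random order, Slot$(s)$ is uniform on $S_{\lceil s/2\rceil}$. Over the $K$ cyclic shifts of a fixed order, it returns every element of that list at least once.
- **C2. Exclusion:** Under every order, different slots return different arms, even when different players evaluate them.

**Proposition 1.** *Let $S^i_d$ be the lists of player $i$. Suppose that some set of $m+1$ arms lies in every list, and that $S^{i'}_{d+1}\subseteq S^i_d$ for all $i,i',d$. Then C1 and C2 hold.*

The proof is in Appendix A. The players need not agree on any list, so they never have to agree on the elimination of an arm.

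## IV. CorSlot and AugCorSlot Strategies

### 1) The CorSlot Strategy

For later use, we allow commonly known offsets $o_a$. Define the *scores* $\psi_a=p_a+o_a$, the reference level $\theta=\psi_{(m+1)}$, and the *gaps* $g_a=\psi_a-\theta$.

A player shifts its confidence intervals by the offsets to obtain score intervals $[\ell_a,u_a]$. Its *view* is the family $J=(J_a)$ with

$$J_a=[\ell_a-u_{(m+1)},\ u_a-\ell_{(m+1)}].$$

On $\mathcal E$ we have $g_a\in J_a$. At precision $\eta$, its lists are

$$S_d=\{a:\max J_a>-(11m-3d)\eta\}.$$

Arms with large gaps must be occupied permanently, so the players have to agree on an order in which to claim them. Draw a common $U$ uniformly from $[0,1)$, and let

$$\Gamma=\{0\}\cup\{2^{k+U}:k\in\mathbb Z\}.$$

If $\min J_a>0$, the *level* of $a$ is the largest point of $\Gamma$ strictly below $\min J_a$. List these arms by decreasing level, with ties broken by index, as $a_1(J),a_2(J),\dots$. Define the *margins*

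$$\nu_r(J)=\min\{\operatorname{dist}(y,J_a):a\in[K],\ y\in\Gamma,\ y\ge\text{level of }a_r(J)\},$$

with $\nu_r(J)=0$ if $a_r(J)$ does not exist. The margins are nonincreasing in $r$. The *stage* $z$ is the largest $j\in[2m]$ such that

$$\nu_{\lceil j/2\rceil}(J)\ge(8m+3j)\eta,$$

or $0$ if there is none. We write $a_r$, $\nu_r$ and $z^*$ for these quantities when $J_a=\{g_a\}$ for all $a$.

> **Algorithm 2: One round of CorSlot**
>
> **Inputs:** role $i\in[m]$, view $J$, precision $\eta$, common order.
> 1. Compute the lists and the stage $z$.
> 2. If $2(m+1-i)\le z$, the player is *settled* and pulls $a_{m+1-i}(J)$. Otherwise continue.
> 3. For each $k$ with $2k-1\le z$, give arm $a_k(J)$ a *pointer* to slot $m+2-k$.
> 4. Set $a\gets$ Slot$(i)$. While $a$ points to a slot $s$, set $a\gets$ Slot$(s)$.
> 5. Pull $a$.

Each arm is claimed in two stages. First, anyone who lands on it is diverted to a spare slot. Then its permanent owner moves in, and the owner's old slot becomes the next spare.

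In a *run*, the players have distinct roles and time is divided into blocks. Block $n$ uses precision $\eta_n$. Each player recomputes its view between blocks until it is settled, and keeps its view from then on.

**Theorem 1.** *Run CorSlot with zero offsets, letting each block consist of the $K$ cyclic shifts of $[K]$. This strategy is collision-free, and for every $p$,*

$$R_T(p)\le 1048\,m^3\sqrt{KT\Lambda}+1.$$

The proof is in Appendix B.

### 2) The Augmented CorSlot Strategy

AugCorSlot has two phases. The first uses CorSlot to give each player a *parking arm*, which nobody else will pull. In the second, some players leave their parking arms for better ones. A player who is unsure can always return, so this phase needs no further agreement.

The target regret per player and round is $\varepsilon=\sqrt{K\Lambda/(mT)}$. If $\varepsilon>1$, player $i$ simply pulls arm $i$ throughout. Otherwise set

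$$h=m^5\varepsilon,\qquad \sigma=\varepsilon/\Lambda,\qquad \kappa=\sigma/m^7,\qquad L=m^{23}\Lambda^5,\qquad M=8mL\Lambda,$$

$$N_1=\lfloor(44m/h)^2\Lambda\rfloor,\qquad N=\lceil2^{18}m^{16}\Lambda^5/\varepsilon^2\rceil,\qquad \eta_*=\eta_{N+1},\qquad k_0=\lceil16\Lambda/\kappa^2\rceil .$$

A common random set $\mathcal R$ contains each arm independently with probability $1/L$. The offsets are

$$o_a=\sigma E_a+h\,\mathbb 1\{a\in\mathcal R\},$$

where the $E_a$ are common independent standard exponential variables. The exponential terms separate the top scores. The bonus $h$ removes almost all arms outside $\mathcal R$ from the lists early, so the first phase is short.

The parking arm of player $i$ is $a_{m+1-i}$. The *movers* are the $m'$ players whose parking arms lie in $\mathcal R$. The *market* consists of the arms that are neither in $\mathcal R$ nor parking arms. The movers aim to occupy the $m'$ market arms with the highest scores.

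**Regions.** Let $\bar K$ be the least multiple of $m2^{\lfloor\log_2m\rfloor}$ that is at least $K$. A common uniformly random injection places the arms on the positions $0,\dots,\bar K-1$. Suppose $m'\ge1$, and let $D=\lfloor\log_2m'\rfloor$. For $0\le d\le D$, split the positions into $2^d$ equal intervals, the *regions of depth $d$*.

Put $\lambda=\ln(2m^6)$ and $\mu_d=m'/2^d$, and define

$$Q_0=m',\qquad Q_d=\big\lfloor(\mu_d-\sqrt{2\lambda\mu_d})_+\big\rfloor\quad(d\ge1).$$

Assign $Q_d-2Q_{d+1}$ movers to each region of depth $d$, by a fixed rule. Let $n_i$ be the length of mover $i$'s region.

**Seats.** Order the movers by decreasing depth, with ties broken by index. In this order, each mover is allotted the highest-scoring market arm of its region that is not already allotted, if there is one. This arm is its *seat*. Seats are defined by the true scores, and a mover must discover its own.

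**Proposition 2.** *Suppose that $K\ge m^2$, that the scores are distinct, and that the market has at least $m'$ arms. The assignment of movers is well defined, and:*

1. *From the ordered list of the $k$ best market arms in its region, a mover can determine whether its seat is among them, and if so which it is.*
2. *With probability at least $1-m^{-5}$ over the placement, the seats are exactly the $m'$ best market arms.*
3. $\sum_i\sqrt{n_i}=O(\sqrt{mK}\ln^{3/2}m)$.

The proof is in Appendix C. A mover's score intervals *identify* a list $c_1,\dots,c_k$ if the lower endpoint of each $c_j$ exceeds the upper endpoints of all market arms of its region other than $c_1,\dots,c_j$. The mover is *certified* once its Phase 2 intervals identify a list that contains its seat.

The *scanning position* of mover $i$ in round $t$ is the start of its region plus $(t+i)\bmod n_i$.

> **Algorithm 3: AugCorSlot**
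>
> **Phase 1.**
> 1. Perform $m$ runs of CorSlot, each of $N$ blocks, with the same $U$ and offsets. Rotate the roles so that every player has role 1 once.
> 2. In each run, the first $N_1$ blocks use the $K$ cyclic shifts. Each later block uses $\lceil3K\Lambda/L\rceil$ independent uniformly random orders.
> 3. Each player keeps the final view $J$ of the run in which it had role 1. It is *ready* if $\nu_m(J)\ge16m\eta_*$.
>
> **Phase 2.**
>
> 4. If player $i$ is not ready, it applies Algorithm 2 forever, with role $i$, view $J$, precision $\eta_*$ and the natural order.
> 5. A ready player reads the parking arms from $J$. If it is not a mover, it pulls its parking arm forever.
> 6. A ready mover parks for $k_0$ rounds. It then goes through epochs $e=1,2,\dots$, each with two parts.
>    - *Scanning, $2^e$ rounds.* An uncertified mover proposes the arm at its scanning position. A certified mover proposes its seat, unless that is another mover's scanning position.
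>    - *Measuring, $m$ turns of $Mk_0$ rounds.* In turn $i$, only mover $i$ makes proposals. It selects the $M$ market arms of its region with the largest upper score bounds, or all of them if there are fewer. It proposes each $k_0$ times.
> 7. A proposal is *vetoed* if it is not a market arm, or if the upper confidence bound on its mean is below the lower confidence bound on the parking arm's mean. A mover pulls its proposal if it has one that is not vetoed. Otherwise it parks.

**Theorem 2.** *If $K\ge m^{47}\Lambda^{12}$, then AugCorSlot is collision-free, and for every $p$,*

$$R_T(p)=O\big(\sqrt{mKT\Lambda}\,\ln^{3/2}m\big).$$

The proof is in Appendix D. In effect, mover $i$ pays the regret of a single-player bandit with $n_i$ arms, and Proposition 2 sums these costs. We have not optimized the exponent 47.

### 3) Optimality

**Theorem 3.** *If $K\ge3m/2$ and $T\ge10^4m^4$, then*

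$$R^*=\Omega\big(\min\{mT,\sqrt{mKT\ln T}\}\big).$$

The proof is in Appendix E. Combining the three theorems gives the following.

**Corollary 1.** *For all $2\le m<K$,*

$$R^*=O\big(\sqrt{mKT\Lambda}\,\ln^{3/2}m+m^{27}\Lambda^7\sqrt T\big).$$

*Suppose also that $K\ge3m/2$ and $T\ge\max(10^4m^4,K\ln T)$. Then $R^*=\Theta(\sqrt{KT\ln T})$ for each fixed $m$. If moreover $K\ge m^{47}\Lambda^{12}$, then*

$$\Omega\big(\sqrt{mKT\ln T}\big)\le R^*\le O\big(\sqrt{mKT\ln T}\,\ln^{3/2}m\big).$$

### 4) Robustness to Player Dropout

A player's actions depend only on its own observations and on the common randomness. The remaining players therefore stay collision-free if any others stop playing.

## V. Conclusion and Future Works

CorSlot attains the minimax regret of collision-free bandits up to a constant for each fixed number of players. AugCorSlot shows that, with many arms, the absence of communication costs only logarithmic factors, and Theorem 3 shows that a factor $\sqrt{\log T}$ is unavoidable. Our results do not determine the dependence on $m$ when $K$ is below the threshold of Theorem 2. Lowering that threshold and removing the factor $\log^{3/2}m$ are natural next steps.

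## Appendix A: Proof of Proposition 1

Uniformity in C1 follows from symmetry. For the cyclic shifts, fix $a\in S_d$. The shift that starts $d-1$ list elements before $a$, counting cyclically, makes $a$ the $d$th element from the left. The argument from the right is symmetric.

For C2, first take two odd slots of depths $d<d'$, evaluated by players $i$ and $i'$. We have $S^{i'}_{d'}\subseteq S^i_d$. So the $d$th element of $S^i_d$ comes no later than the $d$th element of $S^{i'}_{d'}$, which precedes the $d'$th. Two even slots are handled symmetrically.

Now take an odd slot of depth $d$ and an even slot of depth $d'$. The slot numbers are distinct and at most $m+1$, so $d+d'\le m+1$. Let $c_1,\dots,c_{m+1}$ be the arms common to all lists, in order. The odd slot returns an arm no later than $c_d$. The even slot returns an arm no earlier than $c_{m+2-d'}$. These arms differ because $d<m+2-d'$. ∎

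## Appendix B: Proof of Theorem 1

The lemmas in this appendix allow arbitrary offsets. Call a view *valid* if all of its score intervals contain the true scores. Let $\rho_a=\operatorname{dist}(g_a,\Gamma)$. Then $\rho_a\le|g_a|$, with equality when $g_a\le0$. Call a valid view *$\eta$-accurate* if

$$u_a-\ell_a\le\max\{\eta,\rho_a/(8m)\}\quad\text{for all }a.$$

**Lemma 1.** *Let $J$ be valid.*

1. *We have $\nu_r(J)\le\nu_r$. If $\nu_r(J)>0$, then $a_k(J)=a_k$ for all $k\le r$.*
2. *Suppose $a_r$ exists, and $\operatorname{dist}(y,J_a)\ge x>0$ for all $a$ and all $y\in\Gamma$ at or above the level of $a_r$. Then $\nu_r(J)\ge x$.*

*Proof.* Suppose no $J_a$ contains a point of $\Gamma$ at or above some positive $y_0\in\Gamma$. Then $g_a$ and $\min J_a$ lie on the same side of every such point. The arms of level at least $y_0$, their levels and their order are therefore the same for $J$ as for the true gaps.

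For the first claim, if $\nu_r(J)>0$, take $y_0$ to be the level of $a_r(J)$ and use $\operatorname{dist}(y,J_a)\le|y-g_a|$. For the second, take $y_0$ to be the level of $a_r$. ∎

**Lemma 2.** *Let $J$ be $\eta$-accurate, let $y\in\Gamma$, and put $x=|g_a-y|$.*

1. *If $x\ge c\eta$ with $c\le16m$, then $\operatorname{dist}(y,J_a)\ge(c-3)\eta$.*
2. *If $x\ge8m\eta$, then $\operatorname{dist}(y,J_a)\ge x/2$.*

*Proof.* Every arm with $g_b\ge0$ has $\ell_b\ge\theta-\eta$, and there are at least $m+1$ such arms. Every arm with $g_b\le0$ has $u_b\le\theta+\eta$, and at most $m$ arms are not of this kind. Together with validity, this puts $\ell_{(m+1)}$ and $u_{(m+1)}$ within $\eta$ of $\theta$. Since $\rho_a\le x$,

$$\operatorname{dist}(y,J_a)\ge x-\eta-\max\{\eta,x/(8m)\}.$$

The right side increases with $x$, and both claims follow. ∎

The *score regret* of a round is the sum of the $m$ largest scores minus the sum of the scores pulled. Define

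$$\Phi(\eta)=11m^2\eta+2\sum_{r=1}^m g_{(r)}\,\mathbb 1\{\nu_r<16m\eta\}.$$

**Lemma 3.** *Suppose that the players apply Algorithm 2 at precision $\eta$ with valid views, and that each player is settled or has an $\eta$-accurate view. Then:*

1. *The lists of an $\eta$-accurate view contain only arms with $g_a>-11m\eta$.*
2. *The players pull distinct arms.*
3. *If $\nu_r\ge16m\eta$, the player in role $m+1-r$ is settled on $a_r$.*
4. *The score regret is at most $\Phi(\eta)$.*

*Proof.* Part 1 is Lemma 2 with $y=0$ and $c=11m$.

For part 2, we first check the hypotheses of Proposition 1 for the unsettled players. All arms with $g_a\ge0$ lie in every list. If $a\notin S^i_d$, then $g_a\le-(11m-3d)\eta$, and Lemma 2 gives $a\notin S^{i'}_{d+1}$. Hence C2 holds.

By Lemma 1, every player's stage is at most $z^*$, and all pointers and settled positions use the true arms $a_k$. If $z^*\ge2$, then

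$$\nu_{\lceil(z^*-1)/2\rceil}\ge(8m+3z^*)\eta,\qquad 8m+3z^*\le16m.$$

Lemmas 1 and 2 now show that every accurate view has stage at least $z^*-1$. This is trivially true when $z^*\le1$.

If a player is settled on $a_k$, then $z^*\ge2k$. Every unsettled player therefore has a pointer on $a_k$ and does not pull it. Different settled players have different values of $k$.

It remains to compare two unsettled players. If $z^*=0$, there are no pointers and C2 suffices. Otherwise, their starting slots are at most

$$m-\lfloor(z^*-1)/2\rfloor=m+1-\lceil z^*/2\rceil,$$

while every pointer leads to a slot numbered at least $m+2-\lceil z^*/2\rceil$. So no pointer leads to a starting slot. Each slot receives a pointer from at most one arm, and by C2 each arm is returned by at most one slot. The walk in step 4 can therefore be retraced uniquely from any of its points. It cannot cycle, and walks from different starting slots cannot meet.

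For part 3, a settled player is on the right arm by Lemma 1. An accurate view has $\nu_r(J)\ge(16m-3)\eta\ge14m\eta$, so its stage is at least $2r$.

For part 4, since the arms pulled are distinct, the score regret equals

$$\sum_{a\text{ pulled}}(-g_a)_++\sum_{a\text{ not pulled}}(g_a)_+ .$$

The first sum is at most $11m^2\eta$ by part 1. The gaps $g_{a_r}$ and $g_{(r)}$ have the same level, so $g_{a_r}\le2g_{(r)}$. Part 3 then bounds the second sum. ∎

**Lemma 4.** *Fix the scores. If $g_{(r)}>0$, then $P(\nu_r<x)\le8mx/g_{(r)}$ for all $x>0$. Consequently, $\mathbb E\,\Phi(\eta)\le262m^3\eta$.*

*Proof.* Write $g=g_{(r)}$. We may assume $x\le g/4$. If $\nu_r<x$, then $|g_a-y|<x$ for some arm $a$ and some $y\in\Gamma$ with $y\ge g/2$. Thus $|g_a/y-1|<2x/g\le1/2$. It follows that $g_a>0$ and that $\log_2g_a$ is within $4x/g$ of $U+\mathbb Z$.

This has probability at most $8x/g$ for each arm, and at most $m$ arms have positive gaps. Finally, $\mathbb E\Phi(\eta)\le11m^2\eta+256m^3\eta$. ∎

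Call a block *covering* if each unsettled player, in role $i$, pulls every arm of its list $S_{\lceil i/2\rceil}$ that has no pointer in its view.

**Lemma 5.** *On $\mathcal E$, suppose blocks $1,\dots,n-1$ are covering. A player who was unsettled in all of them has an $\eta_n$-accurate view after block $n-1$.*

*Proof.* An arm pulled in each of these blocks has width at most $\eta_n$. Otherwise, let $n'$ be the first block in which the player did not pull $a$. The width is then at most $\eta_{n'}$, and there are two cases.

- The arm was outside the list. Then $\rho_a=-g_a\ge8m\eta_{n'}$.
- The arm had a pointer. Then $a=a_k$ with $\nu_k\ge8m\eta_{n'}$. The points of $\Gamma$ adjacent to $g_a$ are its level and twice its level, so $\rho_a\ge\nu_k$.

In both cases, the width is at most $\rho_a/(8m)$. ∎

We now prove the theorem. The event $\mathcal E$ fails with probability at most $2mKTe^{-\Lambda}\le1/(KT)$, which contributes at most 1 to the regret. On $\mathcal E$, every block is covering by C1. A settled player stays settled because its view is fixed and $\eta_n$ decreases. Lemmas 3 and 5 therefore apply in every round, and there are no collisions. By Lemma 4, the remaining regret is at most

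$$262m^3\sum_{t=1}^T\eta_{\lceil t/K\rceil}\le262m^3\sum_{t=1}^T2\sqrt{K\Lambda/t}\le1048m^3\sqrt{KT\Lambda}.\qquad∎$$

## Appendix C: Proof of Proposition 2

The function $f(\mu)=(\mu-\sqrt{2\lambda\mu})_+$ satisfies $2f(\mu/2)\le f(\mu)\le\mu$. Hence $Q_d\ge2Q_{d+1}$. Also $Q_{D+1}=0$, because $\mu_{D+1}<1$. By telescoping, a region of depth $d$ and its subregions receive $Q_d$ movers in total. In particular, exactly $m'$ movers are assigned.

**Part 1.** The region of every earlier mover is either inside mover $i$'s region or disjoint from it. Simulate the allotment for mover $i$ and the earlier movers inside its region, using only the $k$ known arms. If a known arm remains in a mover's region, the best such arm is its true seat, since unknown arms have lower scores. If none remains, its seat is not a known arm. Induction over the movers proves the claim.

**Part 2.** Call the $m'$ best market arms *targets*. The number of targets in a region of depth $d\ge1$ is hypergeometric with mean $\mu_d$. By (1), it is below $Q_d$ with probability at most $e^{-\lambda}$. There are fewer than $2m$ regions. So with probability at least $1-m^{-5}$, every region of every depth $d$ contains at least $Q_d$ targets.

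When a mover of depth $d$ is allotted a seat, at most $Q_d-1$ arms of its region have been taken. It therefore receives a target.

**Part 3.** Since $2^dQ_d\le m'$, the number of movers of depth $d$ is at most

$$m'-2^{d+1}Q_{d+1}\le2^{d+1}\big(\sqrt{2\lambda\mu_{d+1}}+1\big)\le4\sqrt{2^d\lambda m'} .$$

The last step uses $2\lambda\mu_{d+1}\ge1$. Each of these movers has $n_i=\bar K/2^d\le2K/2^d$. Hence $\sum_i\sqrt{n_i}\le4(D+1)\sqrt{2\lambda mK}$. ∎

## Appendix D: Proof of Theorem 2

Note that $m\varepsilon T=\sqrt{mKT\Lambda}$. The claim is trivial if $\varepsilon>1$, so assume $\varepsilon\le1$. We use repeatedly that

$$K\Lambda=m\varepsilon^2T,\qquad M\le K/L,\qquad \eta_*\le\eta_N\le\frac{\varepsilon}{256m^8\Lambda^2}.$$

The strategy stops at time $T$, which can only reduce the bounds below.

### Step 1: The good event

Let $q=p_{(M)}$, so that fewer than $M$ arms have mean above $q$. Let $\mathcal G$ be the event that $\mathcal E$ holds and that:

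- (G1) every $E_a$ is at most $\Lambda$, so $\sigma E_a\le\varepsilon$;
- (G2) $|\mathcal R|\le2K/L$, and $\mathcal R$ contains at least $m+1$ of a fixed set of $M$ best arms;
- (G3) every completed block of Phase 1 is covering.

By (1), the first two conditions fail with probability at most $(K+2)e^{-\Lambda}$. Condition (G2) gives $\theta\ge q+h$.

Blocks $n\le N_1$ are covering by C1. Consider a block $n>N_1$, so that $11m\eta_n<h/2$. Suppose that (G1) and (G2) hold, that the views so far are valid, and that the earlier blocks of the run were covering. By Lemmas 3 and 5, a listed arm $a\notin\mathcal R$ of an unsettled player satisfies

$$p_a>\theta-h/2-\varepsilon\ge q.$$

Each such list therefore has at most $2K/L+M\le3K/L$ arms. The orders in this block are fresh. By C1, a given player's starting slot misses a given listed arm throughout the block with probability at most $e^{-\Lambda}$.

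A union bound over the first failing block, the players and the arms gives

$$P(\mathcal G^c)\le\big(2(m+1)mKT+K+2+mKT\big)e^{-\Lambda}\le1/(KT).$$

This contributes at most 1 to the regret. We work on $\mathcal G$ from now on. All offsets then lie in $[0,2h]$, so the regret of a round exceeds its score regret by at most $2mh$.

### Step 2: Phase 1

There are no collisions, by Lemmas 3 and 5. A round in block $n$ contributes at most $262m^3\eta_n+2mh$ to the expected regret.

For $n\le N_1$ we have $h\le22m\eta_n$. Over all $m$ runs, these blocks cost

$$O\Big(m^4K\sum_{n\le N_1}\eta_n\Big)=O(m^5K\Lambda/h)=O(m\varepsilon T).$$

The later blocks take at most

$$mN\lceil3K\Lambda/L\rceil=O(m^{18}\Lambda^5T/L)=O(T/m^5)$$

rounds. Since $\sum_{n\le N}\eta_n\le2N\eta_N$, they cost $O(T/m^5)\cdot O(m^3\eta_N+mh)=O(m\varepsilon T)$.

### Step 3: Phase 2 has no collisions

A player in role 1 settles only at stage $2m$. Each retained view is therefore of one of two types:

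- it is $\eta_*$-accurate; or
- it was frozen at some block $n\le N$, is $\eta_n$-accurate, and has $\nu_m(J)\ge14m\eta_n$.

A view of the second type is settled in every role at precision $\eta_*$. So Lemma 3 applies to the retained views, and there are no collisions if nobody is ready.

Suppose some player is ready. Then $\nu_m\ge16m\eta_*$. By Lemma 3, every player who is not ready pulls its parking arm. By Lemma 1, all ready players know the true parking arms, and hence agree on the movers, the market and the regions.

Movers leave their parking arms only for market arms. During measuring, at most one mover is away at a time. During scanning, the scanning positions are distinct, since that of mover $i$ is congruent to $t+i$ modulo $m$. Certified seats are true seats, so they are distinct. A seat is never used while it is another mover's scanning position. Thus there are no collisions.

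We also note that

$$\nu_m\ge32m\eta_*\quad\Longrightarrow\quad\text{every player is ready}.\tag{2}$$

Indeed, a view of either type is then $\eta$-accurate for some $\eta$ with $\nu_m\ge8m\eta$. Lemmas 1 and 2 give $\nu_m(J)\ge\nu_m/2$.

### Step 4: Events that affect only the regret

We use a spacing property of exponential variables. Let $X_a=c_a+\sigma E_a$ for constants $c_a$. Then

$$X_{(r)}-X_{(r+1)}\ \text{ stochastically dominates }\ \sigma E/r,\tag{3}$$

where $E$ is standard exponential. To see this, condition on the set of the top $r$ indices and on all other values. The top $r$ variables are then independent, each conditioned to exceed $X_{(r+1)}$. By memorylessness, each excess dominates $\sigma E$, so their minimum dominates $\sigma E/r$.

Fix a set $\mathcal T$ of $m$ arms with the largest means. Let $\mathcal B$ be the event that at least one of the following occurs:

- (B1) $\nu_m<32m\eta_*$;
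- (B2) $\mathcal R$ intersects $\mathcal T$;
- (B3) the seats are not the $m'$ best market arms;
- (B4) two of the $m+1$ largest scores outside $\mathcal R$ differ by at most $\kappa$.

Put $\alpha=1/(m^5\Lambda)$, so that $256m^3\eta_*/\sigma\le\alpha$. By Lemma 4 and (3), event (B1) has probability at most

$$\mathbb E\min(1,\alpha/E)\le\alpha\big(2+\ln(1/\alpha)\big)=O(m^{-5}).$$

Event (B2) has probability at most $m/L$. Under (G2), the market has more than $m$ arms. Event (B3) then has probability at most $m^{-5}$ by Proposition 2, and (B4) has probability at most $m^2\kappa/\sigma=m^{-5}$ by (3). Hence $P(\mathcal B\cap\mathcal G)=O(m^{-5})$.

### Step 5: A mover does little worse than its parking arm

Let $v_i$ be the mean of a ready mover's parking arm. After the first $k_0$ rounds, its interval for that arm has width at most $\varepsilon$. By the veto rule, an arm that it pulls for the $j$th time in Phase 2 has mean at least $v_i-\varepsilon-\eta_j$.

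The mover pulls at most $n_i$ market arms, at most $T$ times in all. By Cauchy–Schwarz,

$$\sum_{t\text{ in Phase 2}}(v_i-p_{A_{i,t}})_+\le\varepsilon T+4\sqrt{n_iT\Lambda}.\tag{4}$$

If some player is ready, the parking arms have the $m$ largest scores. If nobody is ready, Lemma 3 applies. In either case, the regret of Phase 2 is at most

$$T\Phi(\eta_*)+2mhT+\sum_i\big(\varepsilon T+4\sqrt{n_iT\Lambda}\big).\tag{5}$$

We use this bound on $\mathcal B$.

### Step 6: Outside $\mathcal B$, movers find their seats quickly

Outside $\mathcal B$, all players are ready by (2). Fix a mover $i$, and let its seat have mean $v_i+G$. Its parking arm lies in $\mathcal R$ and has score above $\theta$, so

$$q+h\le\theta<v_i+h+\varepsilon.$$

Thus $q\le v_i+\varepsilon$. Market arms have means at most $\theta$, so $G\le2h$.

Suppose $G>6\varepsilon$, and put $k=\lceil16\Lambda/G^2\rceil$. We claim that the mover is certified by the end of the first epoch with $2^e\ge n_ik$.

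Assume it is uncertified throughout that epoch's scanning part. It then proposes every arm of its region at least $k$ times. Each market arm has therefore either been vetoed or reached width at most $G/2$. Let

$$Y=v_i+G/2+2\varepsilon.$$

A vetoed market arm has upper score bound at most $v_i+\varepsilon\le Y$. Any other market arm with mean at most $q$ has upper score bound at most $q+G/2+\varepsilon\le Y$. So fewer than $M$ arms have upper bounds above $Y$, and all of them are selected for measuring. After the mover's turn, every market arm of its region has upper bound at most $Y$ or width at most $\kappa/2$.

Let $c_1,\dots,c_r$ be the market arms of the region in decreasing order of score, down to the seat. Their scores are at least $v_i+G>Y+\kappa/2$. They therefore have width at most $\kappa/2$ and lower bounds above $Y$. Since (B3) and (B4) fail, each exceeds every lower-scoring market arm by more than $\kappa$. The intervals thus identify $c_1,\dots,c_r$, which proves the claim.

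The seat is never vetoed, since $G>0$. The mover can be away from it only in three kinds of rounds:

- *Scanning rounds before certification.* There are at most $\min(T,4n_ik)\le\min(T,68n_i\Lambda/G^2)$ of them.
- *Initial and measuring rounds.* There are at most $\Lambda$ epochs, so these number at most $k_0(1+\Lambda mM)=O(m^{40}\Lambda^9T/K)=O(T/m^5)$.
- *Rounds in which the seat is another mover's scanning position.* Every $n_j\ge K/m$, so these number at most $m(mT/K+1)$. This is $O(T/m^5)$, because $T\ge K\Lambda/m$.

Multiply these counts by $G\le2h$ and add (4). The mover's regret relative to always pulling its seat is

$$O\big(\sqrt{n_iT\Lambda}+\varepsilon T\big).\tag{6}$$

If $G\le6\varepsilon$, then (6) follows from (4) alone.

The seats and the parking arms of the non-movers together form the $m$ highest-scoring arms outside $\mathcal R$. The set $\mathcal T$ also lies outside $\mathcal R$, where the offsets are in $[0,\varepsilon]$. So these $m$ arms have total mean within $m\varepsilon$ of optimal.

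### Step 7: Summation

Use Step 2 for Phase 1. For Phase 2, use (5) on $\mathcal B$ and (6) outside it. This gives

$$R_T(p)\le O(m\varepsilon T)+T\,\mathbb E\Phi(\eta_*)+2mhT\,P(\mathcal B\cap\mathcal G)+O\Big(\sqrt{T\Lambda}\;\mathbb E\sum_i\sqrt{n_i}\Big).$$

The second and third terms are $O(m\varepsilon T)$, by Lemma 4 and Step 4. Proposition 2 bounds the last term by $O(\sqrt{mKT\Lambda}\ln^{3/2}m)$. ∎

## Appendix E: Proof of Theorem 3

**Instances.** Let $s=\lfloor m/2\rfloor$, $\gamma=\frac12\ln T$, and

$$\Delta=\min\Big\{\frac14,\ \frac1{36}\sqrt{\frac{K(\gamma-1)}{mT}}\Big\}.$$

Draw uniformly random disjoint sets $\mathcal A_1,\mathcal A_2,\mathcal A_3$ of sizes $s$, $s$ and $m-s$. For $I\subset\{1,2,3\}$ of size one or two, instance $I$ has mean $\frac12+\Delta$ on $\mathcal A_I=\bigcup_{j\in I}\mathcal A_j$ and mean $\frac12$ elsewhere. Note that $|\mathcal A_I|\le m$.

Fix a collision-free strategy, and draw $t$ uniformly from $[T]$. Let $P_I$ denote probability under instance $I$, conditional on the sets, on $t$ and on the common randomness. Under $P_I$, the players' histories are independent. Below, $\mathbb E$ averages over the conditioned variables. Define

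$$x^I_i(a)=P_I(A_{i,t}=a),\qquad w_I=\sum_{a\in\mathcal A_I}\Big(1-\sum_ix^I_i(a)\Big)_+ .$$

The expected number of unpulled arms of $\mathcal A_I$ is at least $w_I$. Collisions reduce the regret by at most $\Delta m$ per round, and occur at all with probability at most $1/T$. Hence

$$\sup_pR_T(p)\ge\Delta T\,\mathbb Ew_I-\Delta m.\tag{7}$$

**Typical histories.** For $j\ne k$, let $Z_{ijk}$ be the log-likelihood ratio of player $i$'s complete history under $P_{\{j\}}$ against $P_{\{j,k\}}$. By the chain rule for relative entropy, its mean $D_{ijk}$ under $P_{\{j\}}$ is at most $3\Delta^2$ times the expected number of pulls of $\mathcal A_k$ by player $i$. Instance $\{j\}$ does not depend on $\mathcal A_k$, so

$$\mathbb ED_{ijk}\le3\Delta^2\,\frac{T|\mathcal A_k|}{K-|\mathcal A_j|}\le\frac{9\Delta^2mT}{K}.$$

The variable $Z_{ijk}-1+e^{-Z_{ijk}}$ is nonnegative and has mean $D_{ijk}$. Therefore $P_{\{j\}}(Z_{ijk}>\gamma)\le D_{ijk}/(\gamma-1)$.

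Call a history of player $i$ *$j$-typical* if $Z_{ijk}\le\gamma$ for both $k\ne j$. Let

$$\beta=\sum_{i,j}P_{\{j\}}(\text{the history of player }i\text{ is not }j\text{-typical}).$$

The choice of $\Delta$ gives $\mathbb E\beta\le m/24$.

**Owners.** Say that player $i$ *claims* $a\in\mathcal A_j$ if

$$P_{\{j\}}(A_{i,t}=a\text{ and its history is }j\text{-typical})\ge\frac1{4m}.$$

For an unclaimed arm, typical histories contribute less than $1/4$ to $\sum_ix_i^{\{j\}}(a)$. If $n$ of the $m+s$ arms are claimed, then

$$\sum_jw_{\{j\}}+\beta\ge\tfrac34(m+s-n).\tag{8}$$

Choose one claimant as the *owner* of each claimed arm. By typicality, the owner of $a\in\mathcal A_j$ pulls $a$ with probability at least $1/(4m\sqrt T)$ under each $P_{\{j,k\}}$.

Let $\mathcal C$ be the event that, for all three pairs, the $P_{\{j,k\}}$-probability of a collision in round $t$ is at most $1/(16m^2\sqrt T)$. By Markov's inequality, $\mathcal C$ has probability at least $1-48m^2/\sqrt T\ge1/2$.

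On $\mathcal C$, independence implies that each non-owner pulls a given claimed arm of $\mathcal A_{\{j,k\}}$ with $P_{\{j,k\}}$-probability at most $1/(4m)$. Suppose a player owns $r_{jk}$ arms of $\mathcal A_{\{j,k\}}$. It pulls only one arm, so these arms contribute at least

$$\big(\tfrac34r_{jk}-1\big)_+\ge\tfrac12(r_{jk}-1)_+$$

to $w_{\{j,k\}}$.

If the player owns $r$ arms in all, the three values $r_{jk}$ sum to $2r$. For $r\ge2$, its total contribution is at least $(2r-3)/2\ge(r-1)/2$. The last bound is trivial for $r\le1$. Summing over the players gives

$$\sum_{j<k}w_{\{j,k\}}\ge\tfrac12(n-m).\tag{9}$$

**Conclusion.** On $\mathcal C$, inequalities (8) and (9) give $\sum_Iw_I+\beta\ge s/2\ge m/6$. Therefore

$$\sum_I\mathbb Ew_I\ge\frac m{12}-\frac m{24}=\frac m{24},$$

and one of the six instances has $\mathbb Ew_I\ge m/144$. By (7), $\sup_pR_T(p)\ge\Delta mT/288$. Since $\gamma-1\ge\frac14\ln T$, the theorem follows. ∎
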